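# Counting the phase-locked states of a heterogeneous network with fast inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous network of $N$ neurons with fast all-to-all inhibition has a stable splay-phase state for each of the $(N-1)!$ cyclic firing orders. We ask which orders survive when the applied currents differ. For leaky integrate-and-fire neurons with suprathreshold currents and instantaneous pulses, we show that the number of phase-locked states (one spike per neuron per period) is an explicit product of $N-1$ integers. The heterogeneity need not be weak. These states are all stable and share one period and one set of Floquet multipliers. One exists if and only if each gap between neighboring currents lies below an explicit bound. For generic currents, the same bound, reduced by a relative amount of the order of the spread of the currents, forces every trajectory to lock. This holds uniformly in $N$ at fixed total coupling, and gives a sharp threshold at a spread of order $1/\log N$ for uniformly random currents. The count persists for sufficiently fast synapses with a nonzero rise time, if the currents are distinct and generic. For general monotone response kernels we bound it above and below by products of the same form.

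## I. Introduction

Fast inhibition pushes the spikes of a network apart. Identical neurons settle into a splay-phase state, in which they fire in turn at equal intervals, and by symmetry they can do so in any cyclic order. Chow [1] used the spike response method [2] to show that this state is stable in a network of any finite size if the synapse is fast enough. He argued that it persists under weak heterogeneity in the applied currents, and expected it to become more fragile as the network grows. Once the currents differ, however, the firing orders are no longer equivalent. Here we ask which of them survive, how many there are, and whether the network actually reaches them.

The stability of splay-phase states of identical neurons has since been analyzed in detail [3, 4]. For nonidentical neurons, convergence to some periodic spike pattern has been established in networks dominated by inhibition [5, 6], but those results do not identify or count the patterns. Other work treats near-synchronous patterns under heterogeneous coupling [7], the design of a network for a prescribed pattern [8], and the robustness of clusters under excitation [9]. Large heterogeneous inhibitory networks have been studied by simulation and by a mean field theory in which each neuron fires at a rate set by its own current [10, 11]. We know of no earlier count of the locked states of such a network, and of no necessary and sufficient condition on the currents for one to exist when $N$ is arbitrary.

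Our answer is simplest for integrate-and-fire neurons with threshold 1, currents $1<I_1\le\dots\le I_N$, and instantaneous inhibitory pulses of size $g$. The number of phase-locked states is

$$
\mathcal N=\prod_{j=2}^N \#\Big\{i<j:\ I_j-I_i<\frac{gq}{I_j-1}\Big\},
\tag{1.1}
$$

where $q$ solves one scalar equation that is symmetric in the currents. Locking is thus decided by the gaps between neighboring currents. The last order to survive runs from the most weakly driven neuron to the most strongly driven one, which is the reverse of the near-synchronous order in Ref. [1]. We also show that the gaps control the global dynamics of this model.

The model is set out in Sec. II. In Sec. III we treat general monotone kernels, and in Sec. IV we obtain the exact count. Section V concerns arbitrary initial conditions and Sec. VI random currents. We conclude in Sec. VII. Synapses with nonzero rise and decay times are treated in the Appendix.

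## II. Model

We use the network of Ref. [1] with $N\ge2$ and inhibitory strength $g>0$:

$$
v_i(t)=I_i+\sum_l\eta(t-t^i_l)-g\sum_{j\ne i}\sum_l\epsilon(t-t^j_l).
$$

Neuron $i$ fires at the times $t^i_l$ when $v_i$ reaches 1. The kernels vanish for $t\le0$, so the value of a potential at a firing time is its value just before the spike. Self-inhibition can be absorbed into $\eta$. We write

$$
b_i=I_i-1,\qquad 0<b_1\le\dots\le b_N,\qquad w=b_N-b_1,\qquad \gamma=Ng,
$$

and call $b_i$ the drive, $w$ the spread and $\gamma$ the total coupling. With $\rho=-\eta-g\epsilon$, all neurons feel a common field $u$:

$$
v_i(t)=I_i-\sum_l\rho(t-t^i_l)-u(t),\qquad u(t)=g\sum_{j=1}^N\sum_l\epsilon(t-t^j_l).
\tag{2.1}
$$

Except in the Appendix we make the following assumption.

**(H)** On $t>0$ the kernels $\rho$ and $\epsilon$ are $C^1$ up to $t=0$, with strictly negative derivatives. They and their derivatives decay exponentially, and $\epsilon(0^+)=1$.

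A *phase-locked state* is a periodic solution in which each neuron fires once per period, no two fire together, and $v_i<1$ except when neuron $i$ fires. Time translates are identified. Two neurons with the same spike train have $v_j-v_i=b_j-b_i$, so excluding coincident spikes loses nothing when the drives are distinct. The number of phase-locked states is denoted $\mathcal N$.

We list the spikes of such a state as an increasing sequence $s_k$, $k\in\mathbb Z$, with $s_{k+N}=s_k+T$, and put $\tau_k=s_{k+1}-s_k$. Spike $k$ is fired by neuron $\sigma(k)$. We call $\sigma$ the *order* and the pairs $(\sigma(k),\sigma(k+1))$ its *steps*. The threshold conditions are

$$
b_{\sigma(k)}=F_k(s)\equiv\sum_{l\ge1}\rho(s_k-s_{k-lN})+g\sum_{m<k}\epsilon(s_k-s_m)=q(T)+u(s_k),
\tag{2.2}
$$

where $q(T)=\sum_{l\ge1}\rho(lT)$ decreases continuously from $\infty$ to $0$. A sequence satisfying (2.2) is a *formal solution*.

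The potentials rise between spikes and drop at spikes. A formal solution is therefore phase-locked exactly when, at each $s_k$, the other neurons are below threshold. By (2.1) and (2.2) this reads

$$
b_{\sigma(m)}-b_{\sigma(k)}<f(s_m-s_k)\quad(k<m<k+N),\qquad f(\tau)=\sum_{l\ge1}[\rho(lT-\tau)-\rho(lT)].
\tag{2.3}
$$

Small shifts $\delta_k$ of the firing times obey

$$
\sum_{m<k}p_{km}(\delta_k-\delta_m)=0,
\tag{2.4}
$$

where $p_{km}=-g\dot\epsilon(s_k-s_m)$, with $-\dot\rho(s_k-s_m)$ added when $m\equiv k \pmod N$. We call $\lambda$ a Floquet multiplier if (2.4) has a nonzero solution with $\delta_{k+N}=\lambda\delta_k$. A state is *linearly stable* if constants are the only such solutions with $|\lambda|\ge1$, and also the only solutions with $\delta_{k+N}-\delta_k$ independent of $k$.

### Integrate-and-fire model

Here $\dot v_i=I_i-v_i$ between spikes. Each spike lowers every potential by $g$, and lowers that of the firing neuron by a further $\kappa>0$. Reset to zero without self-inhibition is the case $\kappa=1-g$, with $g<1$. With self-inhibition, $\kappa=1$. In this model

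$$
\epsilon(t)=e^{-t},\qquad \rho(t)=\kappa e^{-t},\qquad q=\frac{\kappa}{e^T-1},\qquad f(\tau)=q(e^\tau-1).
\tag{2.5}
$$

## III. Existence and Stability of Phase-locked Solutions

For $c>0$ let

$$
P(c)=\prod_{j=2}^N\#\{i<j:\ b_j-b_i<c\}.
$$

Define $T_-$ and $T_+$ by $q(T_-)=b_1$ and $q(T_+)+\gamma\|\epsilon\|_1/T_+=b_1$, and set

$$
\ell=\min_{[0,T_+]}|\dot\rho|,\qquad \Lambda=\sup_{t>0,\ T\ge T_-}\ \sum_{l\ge0}|\dot\epsilon(t+lT)|,\qquad \theta=\frac{\ell}{\ell+\gamma\Lambda}.
$$

The number $\theta$ depends only on $\rho$, $\epsilon$, $b_1$ and $\gamma$. It tends to 1 as $\gamma\to0$ with the other three fixed.

**Theorem 1.** *Assume (H).*

*(a) An order has a formal solution if and only if $b_j-b_i<g$ for each of its steps $(i,j)$. That solution is unique.*

*(b) Every phase-locked state is linearly stable.*

*(c) $P(\theta g)\le\mathcal N\le P(g)$.*

The condition in (a) does not involve the shapes of the kernels.

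*Proof:* (a) Let $y_k$ be the amount by which the field decays between spikes $k$ and $k+1$:

$$
y_k=u(s_k)+g-u(s_{k+1})=g\sum_{m\le k}[\epsilon(s_k-s_m)-\epsilon(s_{k+1}-s_m)],
\tag{3.1}
$$

where $\epsilon(0)$ is read as 1. Subtracting consecutive equations (2.2) gives

$$
y_k=g-(b_{\sigma(k+1)}-b_{\sigma(k)}).
\tag{3.2}
$$

Since $y_k>0$, the condition is necessary.

Now assume the condition and fix $T$. The last expression in (3.1) is continuous on the closed simplex $\{\tau_k\ge0,\ \sum_{k=1}^N\tau_k=T\}$. It satisfies $y_k\ge0$ and $\sum_{k=1}^N y_k=Ng$, and $y_k=0$ exactly when $\tau_k=0$. After rescaling, $\tau\mapsto y$ is thus a continuous map of a simplex that sends each face into itself. By a standard consequence of Brouwer's theorem, such a map is onto. The right side of (3.2) is an interior point, so (3.2) has a solution, and every solution has all $\tau_k>0$.

For two solutions $s,s'$ of (3.2) with the same $T$, the difference $F_k(s')-F_k(s)$ is independent of $k$. Lemma 1 below, applied in both directions, shows that it vanishes and that $s'$ is a translate of $s$. The solution of (3.2) is therefore unique, and by compactness it is continuous in $T$.

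Given (3.2), the system (2.2) reduces to the single equation

$$
h(T)\equiv q(T)+\min_k u(s_k)=b_1 .
$$

The minimum of $u$ is attained at a spike, and the mean of $u$ is $\gamma\|\epsilon\|_1/T$. Hence $q(T)\le h(T)\le q(T)+\gamma\|\epsilon\|_1/T$, and there is a root in $[T_-,T_+]$. Lemma 1 also shows that (2.2) cannot have two solutions with different periods.

(b) This is the positivity argument of Refs. [1, 2], which here needs no truncation. All $p_{km}$ are positive, so (2.4) makes $\delta_k$ a weighted average of all earlier shifts. Let $\delta_{k+N}=\lambda\delta_k$ with $|\lambda|\ge1$, and choose $k$ to maximize $|\delta_k|$ over $1\le k\le N$. Then $|\delta_m|\le|\delta_k|$ for all $m<k$. This forces $\delta_m=\delta_k$ for all $m<k$, so $\delta$ is constant. If instead $\delta_{k+N}=\delta_k+c$, we may take $\delta$ real and $c\ge0$, and maximize $\delta_k$ in the same way.

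(c) The upper bound follows from (a) and Lemma 2 below. For the lower bound, suppose that every step has $D_k\equiv b_{\sigma(k+1)}-b_{\sigma(k)}<\theta g$, and take the formal solution. Between spikes $|\dot u|\le\gamma\Lambda$, so

$$
\gamma\Lambda\tau_k\ge y_k>(1-\theta)g .
$$

By the definition of $\theta$ this gives $\ell\tau_k>\theta g>D_k$. Summing over consecutive steps and using $f(\tau)\ge\rho(T-\tau)-\rho(T)\ge\ell\tau$ yields (2.3). By Lemma 2 there are $P(\theta g)$ such orders. $\Box$

**Lemma 1.** *Let $s$ and $s'$ have periods $T\le T'$. Unless $s'$ is a translate of $s$, there is a $k$ with $F_k(s')<F_k(s)$.*

*Proof:* The differences $e_k=s'_k-s_k$ satisfy $e_{k+N}=e_k+T'-T\ge e_k$. If $k$ maximizes $e_k$ over $1\le k\le N$, then $e_k\ge e_m$ for all $m<k$. That is, $s'_k-s'_m\ge s_k-s_m$. At least one of these inequalities is strict unless $e$ is constant, and both kernels are strictly decreasing. $\Box$

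**Lemma 2.** *Let some pairs $(i,j)$ with $i\ne j$ be called allowed. Suppose that $(i,j)$ is allowed whenever $i>j$, and also whenever $(i,j')$ is allowed and $i<j<j'$. Then the number of cyclic orders with only allowed steps is $\prod_{j=2}^N d_j$, where $d_j=\#\{i<j:(i,j)\text{ is allowed}\}$.*

*Proof:* We use the insertion argument familiar from the rook theory of Ferrers boards [12]. The case $N=2$ is clear. For $N\ge3$, deleting $N$ from an allowed order replaces the steps $(i,N)$ and $(N,j)$ by $(i,j)$, which is allowed by hypothesis. Conversely, $N$ can be inserted into an allowed order of $1,\dots,N-1$ directly after $i$ exactly when $(i,N)$ is allowed. There are $d_N$ such places. $\Box$

## IV. Exact Count

In general, condition (2.3) for one step depends on the rest of the order. This dependence disappears when the synaptic kernel is exponential.

**Theorem 2.** *Assume (H), with $\epsilon(t)=e^{-\nu t}$ and $\rho$ convex. The equation*

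$$
e^{\nu T}=\prod_{i=1}^N\Big(1+\frac{g}{b_i-q(T)}\Big)
\tag{4.1}
$$

*has a unique root $T$ with $q=q(T)<b_1$. Put $a_i=b_i-q$ and $\tau_{ij}=\nu^{-1}\log[(a_i+g)/a_j]$.*

*(a) Every phase-locked state has period $T$, and a step $(i,j)$ always lasts $\tau_{ij}$.*

*(b) An order supports a phase-locked state if and only if each of its steps with $i<j$ satisfies*

$$
\tau_{ij}>0\quad\text{and}\quad b_j-b_i<f(\tau_{ij}).
\tag{4.2}
$$

*Hence $\mathcal N=\prod_{j=2}^N d_j$, where $d_j$ is the number of $i<j$ satisfying (4.2).*

*(c) All phase-locked states have the same Floquet multipliers. In the region where the series in (2.4) converge absolutely, these are the roots of*

$$
\lambda e^{\nu T}\prod_{i=1}^N(a_i+\zeta)=\prod_{i=1}^N(a_i+g+\zeta),\qquad \zeta=\frac1\nu\sum_{l\ge1}|\dot\rho(lT)|(1-\lambda^{-l}).
\tag{4.3}
$$

*Proof:* On the half line where $q(T)<b_1$, the left side of (4.1) increases to $\infty$ and the right side decreases from $\infty$. So there is exactly one root.

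(a) In a formal solution, (2.2) says that the field equals $b_i-q(T)>0$ when neuron $i$ fires. The field then jumps by $g$ and decays at rate $\nu$. A step $(i,j)$ of length $\tau$ therefore satisfies

$$
b_j-q(T)=[b_i-q(T)+g]e^{-\nu\tau}.
$$

Multiplying over a cycle gives (4.1), in which the order no longer appears. Then $\tau=\tau_{ij}$.

(b) The inequality $\tau_{ij}>0$ is equivalent to $b_j-b_i<g$. By Theorem 1 it holds on every step exactly when a formal solution exists. The function $f$ is increasing and convex with $f(0)=0$, so $f(\tau+\tau')\ge f(\tau)+f(\tau')$. Thus (2.3) holds for all pairs if and only if it holds for all steps. For a step with $i>j$ it is automatic. This proves the criterion.

For $i<j$ we have $\tau_{ij}\le\nu^{-1}\log(1+g/a_j)<T$, so (4.2) is well defined. It is preserved when $b_j$ is replaced by a smaller drive that is still at least $b_i$. Lemma 2 now gives the count.

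(c) Let $\delta_{k+N}=\lambda\delta_k$ and $Y_k=g\sum_{m<k}e^{-\nu(s_k-s_m)}\delta_m$. Equation (2.4) becomes $(a_{\sigma(k)}+\zeta)\delta_k=Y_k$. Since $|\lambda|e^{\nu T}>1$, the sequence $Y$ is the only one that satisfies both $Y_{k+N}=\lambda Y_k$ and $Y_{k+1}=e^{-\nu\tau_k}(Y_k+g\delta_k)$. So (2.4) is equivalent to

$$
(a_{\sigma(k+1)}+\zeta)\,\delta_{k+1}=e^{-\nu\tau_k}(a_{\sigma(k)}+g+\zeta)\,\delta_k,\qquad k=1,\dots,N,
$$

with $\delta_{N+1}=\lambda\delta_1$. The determinant of this cyclic bidiagonal system vanishes exactly when (4.3) holds. $\Box$

**Corollary 1.** *In the integrate-and-fire model, $\mathcal N$ is given by (1.1), where $q\in(0,b_1)$ solves*

$$
1+\frac\kappa q=\prod_{i=1}^N\Big(1+\frac g{b_i-q}\Big).
\tag{4.4}
$$

*A phase-locked state exists if and only if*

$$
b_j-b_{j-1}<gq/b_j,\qquad j=2,\dots,N.
\tag{4.5}
$$

*In that case the order $1,2,\dots,N$ supports one.*

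*Proof:* Let $D=b_j-b_i$. By (2.5), the second inequality in (4.2) reads $Da_j<q(g-D)$, or $Db_j<gq$. It implies the first, because $q<b_j$. Finally, $d_j\ge1$ exactly when $i=j-1$ qualifies. $\Box$

For equal drives, (1.1) gives $(N-1)!$. As a heterogeneous example take $N=4$, $\kappa=1$, $g=0.1$ and $I=(2.6,\,2.65,\,2.7,\,2.75)$. Then $q=1.1$ and $e^T=21/11$, and each $gq/b_j$ lies between $0.06$ and $0.07$. Of the six splay-phase states, only the one with order $1,2,3,4$ survives.

## V. Global Dynamics

We now start the integrate-and-fire model from arbitrary potentials $v_i\le1$. If several neurons reach threshold together, any one of them fires and its pulse pushes the others down. The results hold for every such choice.

Let $t_k$ be the time of the $k$th spike of the network, and let $n_i(t)$ count the spikes of neuron $i$. A trajectory *locks* if $t_k-s_k\to0$ exponentially for some phase-locked state $s$. The drives are *generic* if $b_j-b_i\ne gq/b_j$ for all $i<j$. This excludes a null set, because $b_j(b_j-b_i)-gq$ is a nonzero real analytic function of the drives.

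**Theorem 3.** *Consider the integrate-and-fire model with generic drives.*

*(a) Every trajectory either locks or has $n_N(t)-n_1(t)\to\infty$. If (4.5) fails, the second alternative always holds.*

*(b) Every trajectory locks if, for $j=2,\dots,N$,*

$$
b_j-b_{j-1}<\frac{\kappa g}{b_j(E_j-1)},\qquad E_j=\Big(1+\frac{\kappa+g}{b_j}\Big)\Big(1+\frac g{b_j}\Big)^{N-1}.
$$

*(c) Confine the drives, $\gamma$ and $\kappa$ to a compact subset of $(0,\infty)$. There is a constant $C$, depending on that set but not on $N$, such that every trajectory locks if*

$$
b_j-b_{j-1}<(1-Cw)\,gq/b_j,\qquad j=2,\dots,N.
$$

By (c), the condition for one locked state to exist and the condition for all trajectories to lock agree up to a factor $1-Cw$. The example of Sec. IV satisfies (b), so its one locked state attracts every trajectory.

*Proof:* We work with $Z_k=e^{t_k}$, a change of variable related to the pseudo-spike times of Ref. [5]. The quantity $W_i=e^t(I_i-v_i)$ is constant between spikes. At spike $k$ it increases by $gZ_k$, and by a further $\kappa Z_k$ if $i$ is the firing neuron. Also $W_i\ge b_ie^t$, with equality at threshold. It follows that

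$$
Z_{k+1}\ge(1+g/b_N)Z_k,
\tag{5.1}
$$

and that two successive spikes $p<k$ of neuron $i$ satisfy

$$
b_i(Z_k-Z_p)=\kappa Z_p+g\sum_{m=p}^{k-1}Z_m .
\tag{5.2}
$$

In particular spikes do not accumulate. There are infinitely many, since $I_i>1$.

(a) By Lemma 3 below, each difference $n_j-n_{j-1}$ is either bounded or tends to $+\infty$. Suppose $n_N-n_1$ does not tend to infinity. Then all the differences are bounded, and by the same lemma every pair of neurons eventually fires in alternation. The order is then eventually fixed, and (5.2) holds with $p=k-N$.

This recurrence maps each block of $N$ consecutive $Z_k$ to the next by a fixed matrix with positive entries. By the Perron–Frobenius theorem, $t_k-s_k\to0$ exponentially, where $e^{s_k}$ solves the same recurrence and $s_{k+N}-s_k$ is constant. By (5.1), $s$ is strictly increasing. Summing the recurrence over $k,k-N,k-2N,\dots$ gives (2.2), so $s$ is a formal solution.

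The potentials at the times $t_k$ are at most 1, and they converge to those of $s$. Hence $b_j-b_i\le gq/b_j$ on every step. Genericity makes these inequalities strict, so $s$ is phase-locked. The second statement follows from Corollary 1.

(b) The ratio $X=(I_j-v_j)/b_j\ge1$ decays like $e^{-t}$ between spikes. It equals $1+(\kappa+g)/b_j$ just after neuron $j$ fires, and each pulse from another neuron multiplies it by at most $1+g/b_j$. Consider an interspike interval of neuron $j$ that has length $L$ and contains at most $N-2$ other spikes. Since $X=1$ at its end,

$$
(b_j+g)e^L\le b_jE_j .
$$

Lemma 4 below and part (a) complete the proof.

(c) By (b) we may assume $w>0$. Taking $C\ge1/\kappa$, we may also assume $w<\kappa$. Consider an interval as in (b) that ends at a late spike $k$. It begins no earlier than spike $k-N+1$. By (5.1) and Lemma 5 below,

$$
e^L\le\frac{Z_k}{Z_{k-N+1}}\le\frac{e^T[1+O(w)]}{1+g/b_N}.
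$$

Now $(1+g/b_j)/(1+g/b_N)=1+O(w)$, and $e^T/(e^T-1)=1+q/\kappa$ is bounded. Therefore

$$
(b_j+g)e^L-b_j\le b_j(e^T-1)[1+O(w)].
$$

For a suitable $C$, the right side of (5.3) below is then at least $(1-Cw)gq/b_j$. Lemma 4 and part (a) apply. $\Box$

### A. Overtaking

For $i<j$ put $D=b_j-b_i\ge0$ and $x=v_j-v_i$. The common field cancels, so $\dot x=D-x$ except when $i$ or $j$ fires. When $j$ fires, $x\ge0$ and $x$ drops by $\kappa$. When $i$ fires, $x\le0$ and $x$ rises by $\kappa$.

**Lemma 3.** *For $i<j$, from some time on, any two spikes of $i$ are separated by a spike of $j$. Consequently $n_j-n_i$ is either bounded or tends to $+\infty$. If it is bounded and $j$ fires infinitely often, the two neurons eventually alternate.*

*Proof:* Just after a spike of $j$ we have $x\ge-\kappa$, and the flow immediately makes this strict. The next spike of $i$ therefore makes $x$ positive. It stays positive, so that $i$ cannot fire, until $j$ has fired again.

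If $j$ never fires, $x$ does not decrease while it is nonpositive. It then becomes permanently positive after finitely many spikes of $i$. This proves the first statement.

It follows that $n_j-n_i$ equals, up to a bounded error, the number of times $j$ has fired twice with no spike of $i$ in between. The other statements follow. $\Box$

The next lemma says that a neuron cannot lap its nearest slower neighbor, because the neighbor's pulse throws it back. A jump in the interaction is known to hold two slightly different phase oscillators together [13]. Here the effect is passed down the whole list of drives, at finite coupling.

**Lemma 4.** *Suppose that for each $j\ge2$, every sufficiently late interspike interval of neuron $j$ containing at most $N-2$ other spikes has a length $L$ with*

$$
b_j-b_{j-1}<\frac{\kappa g}{(b_j+g)e^L-b_j}.
\tag{5.3}
$$

*Then $n_N-n_1$ is bounded.*

*Proof:* We show by downward induction that neurons $j,\dots,N$ fire infinitely often with bounded differences of counts. For $j=N$ this follows from Lemma 3. Assume it for $j$ and let $i=j-1$.

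By Lemma 3, every other neuron eventually fires at most once in each interspike interval of $j$. So (5.3) holds for every late interval of $j$ in which $i$ is silent.

Suppose first that $i$ stops firing. Then $e^t(x-D)$ drops by $\kappa e^t$ at each spike of $j$ and is otherwise constant, so eventually $x<D$. Just after a later spike of $j$ we have $x<D-\kappa$. At the following one, $x<D-\kappa e^{-L}$. This is negative, because the right side of (5.3) is at most $\kappa e^{-L}$. But $j$ can fire only when $x\ge0$. Hence $i$ fires infinitely often.

If $n_j-n_i$ were unbounded, there would now be arbitrarily late patterns of the following kind: $i$ fires, $j$ fires a time $\tau$ later, and $j$ fires again after a further time $L$, with no other spike of $i$ or $j$ in between. Just after the spike of $i$ we have $x\le\kappa$. At the second spike of $j$ we therefore have

$$
0\le x\le D+[(\kappa-D)e^{-\tau}-\kappa]e^{-L},
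$$

which rearranges to

$$
D\ge\kappa\,\frac{1-e^{-\tau}}{e^L-e^{-\tau}} .
$$

The right side increases with $\tau$. The pulse from $i$ leaves $v_j\le1-g$, so $e^\tau\ge1+g/b_j$. Substituting this value contradicts (5.3). $\Box$

### B. The population rhythm

The last lemma shows that, whatever the firing order does, the network eventually takes no longer than $T+O(w)$ to emit $N$ spikes.

**Lemma 5.** *In the setting of Theorem 3(c), let $0<w<\kappa$. Then $Z_k/Z_{k-N}\le e^T[1+O(w)]$ for all large $k$. The implied constant depends only on the compact set.*

*Proof:* Since $0\le D<\kappa$, each difference $x$ enters $[-\kappa,\kappa]$ in finite time and stays there. So at every late spike, all potentials are at least $1-\kappa$. Put $B_k=\kappa Z_{k-N}+g\sum_{m=1}^NZ_{k-m}$. We claim that for large $k$

$$
B_k/b_N\le Z_k-Z_{k-N}\le B_k/b_1 .
\tag{5.4}
$$

For the lower bound, note that some neuron fires twice among the spikes $k-N,\dots,k$. Apply (5.2) between two successive spikes of that neuron, apply (5.1) to the remaining increments, and add.

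For the upper bound, choose a neuron $i$ that fires none of the spikes $k-N+1,\dots,k-1$. Just after spike $k-N$ it has $v_i\ge1-\kappa-g$. Hence $b_iZ_k\le W_i(t_k)\le b_iZ_{k-N}+B_k$, which proves the claim. The argument of Theorem 3(b), applied to the same neuron, gives $Z_k/Z_{k-N}\le E_1\le K$, with $K$ independent of $N$.

Let $T_0$ be the period of the splay-phase state when all drives equal $b_N$, and put $\mu=e^{T_0/N}$. Then $e^{T_0}\le K$, and $T_0\le T$ by (4.1). The sequence $\mu^k$ gives equality on the left of (5.4). Hence the numbers

$$
p_m=\frac g{b_N}\mu^{-m}\quad(1\le m<N),\qquad p_N=\Big(1+\frac{\kappa+g}{b_N}\Big)\mu^{-N}
$$

sum to 1. They satisfy $p_m\ge c/N$ and $p_N\ge c$, for a constant $c\in(0,1)$ independent of $N$. With $z_k=Z_k\mu^{-k}$ and $A_k=\sum_{m=1}^Np_mz_{k-m}$, inequality (5.4) gives

$$
A_k\le z_k\le(1+w/b_1)A_k .
$$

The ratio of any two among $N+1$ consecutive $z_k$ is at most $K$.

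We finish with a minorization argument of Doeblin type. Let $\pi_m=\sum_{l\ge m}p_l$ and $\Pi=\sum_m\pi_m\ge cN$, and define the weighted mean

$$
\bar z_k=\Pi^{-1}\sum_{m=1}^N\pi_mz_{k-m}.
$$

Direct subtraction gives $\bar z_{k+1}-\bar z_k=(z_k-A_k)/\Pi$, which lies between $0$ and $O(w/N)\,\bar z_k$. So $\bar z_k/\bar z_{k-m}=1+O(w)$ for $m\le N$. Moreover $p_m\ge c^2\pi_m/\Pi$, and thus

$$
A_k=c^2\bar z_k+\sum_{m=1}^N\big(p_m-c^2\pi_m/\Pi\big)z_{k-m},
$$

where the weights in the sum are nonnegative and total $1-c^2$. The bounded sequence $\xi_k=z_k/\bar z_k-1$ therefore obeys

$$
|\xi_k|\le(1-c^2)\max_{1\le m\le N}|\xi_{k-m}|+O(w).
$$

Hence $\limsup|\xi_k|=O(w)$. Since $1+\xi_k\ge1/K$, we obtain $z_k/z_{k-N}\le1+O(w)$ for large $k$. Multiplying by $e^{T_0}\le e^T$ gives the result. $\Box$

## VI. Large Networks

We now fix $\gamma$, so that $g=\gamma/N$, and take $\kappa=1$ or $\kappa=1-g$. An order containing the step $(1,N)$ is lost once the spread reaches $gq/b_N<\gamma/N$. On the other hand, evenly spaced drives satisfy the inequality of Theorem 3(b) up to a spread that does not shrink with $N$. Random drives lie between these extremes.

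Fix $b>0$. Let $q_0\in(0,b)$ solve $1+1/q_0=\exp[\gamma/(b-q_0)]$, and put $G=\gamma q_0/b$. We use two known facts about the largest gap $M_N$ between neighboring points of an independent sample of size $N$.

- For the uniform law on $[0,1]$, $NM_N/\log N\to1$ in probability [14].
- For the standard normal law, $\Pr(\sqrt{2\log N}\,M_N<x)\to\prod_{k\ge1}(1-e^{-kx})^2$ for $x>0$ [15].

**Corollary 2.** *Let the drives of the integrate-and-fire model be independent, fix $x>0$, and let $N\to\infty$.*

*(a) Let the drives be uniform on $[b,\,b+xG/\log N]$. If $x>1$, then $\mathcal N=0$ with probability tending to 1. If $x<1$, then with probability tending to 1 every trajectory locks, and $\log\mathcal N/(N\log\log N)\to1$ in probability.*

*(b) Let the drives be normal with mean $b$ and standard deviation $G\sqrt{2\log N}/(xN)$. The probability that a phase-locked state exists, and the probability that every trajectory locks, both tend to $\prod_{k\ge1}(1-e^{-kx})^2$.*

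*Proof:* In both cases $\max_i|b_i-b|\to0$ in probability. By (4.4), $q$ increases with each drive, so it lies between its values for the homogeneous networks with drives $b_1$ and $b_N$. Both values tend to $q_0$. The bounds in (4.5) and in Theorem 3(c) are thus both $[G+o(1)]/N$, uniformly in $j$. The two facts above now give every statement except the size of $\mathcal N$.

For that statement, pick a neuron before sorting. Its factor in (1.1) lies, with high probability, between the numbers of drives within $G/2N$ and within $2G/N$ below its own. The larger number has mean at most $(2/x)\log N$. By Markov's inequality and the inequality of the arithmetic and geometric means, $\mathcal N\le(\log N\,\log\log N)^N$ with high probability.

Unless the chosen drive is within $G/2N$ of $b$, the smaller number is conditionally binomial with mean asymptotic to $(\log N)/2x$. By Chebyshev's inequality it exceeds $(\log N)/4$ with probability $1-o(1)$. So with high probability all but $o(N)$ factors exceed $(\log N)/4$, and the rest are at least 1. $\Box$

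For uniform drives, then, the number of locked states falls from $(\log N)^{N(1+o(1))}$ to zero across a sharp threshold. Chow suggested that in a large network one draw of the currents is as good as another [1]. Part (b) shows that this can fail for exact locking. With normal drives the outcome is decided by the few most extreme neurons, and it remains random in the limit.

## VII. Discussion and Conclusions

Two features of the network account for these results. First, a neuron fires when the common field has fallen to a level set by its own drive. The field can fall by any amount between spikes, but it can rise by only $g$ per spike. A locked order must therefore climb the list of drives in small steps, although it may descend freely. This gives the product formula. Second, the common field cancels from the difference of two potentials. Neighbors in the list then cannot lap each other, and a common rate passes along the whole list.

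For evenly spaced drives with a small fixed spread, all neurons of the integrate-and-fire model end up with the same rate, however large $N$ is. This needs only Lemma 4 and not genericity. The mean field theory of Ref. [10] assigns those neurons different rates, so it does not give the infinite-time rates of these finite networks. We have not estimated how long locking takes.

Some questions remain open. We do not know whether the factor $1-Cw$ in Theorem 3(c) can be removed. We have not counted the harmonically locked or suppressed states of Ref. [1]. Our global results are for instantaneous pulses. The Appendix extends the count to fast synapses, but the required speed depends on $N$ and on the drives.

## Appendix: Synapses with nonzero rise and decay times

Consider the integrate-and-fire network of Ref. [1] with nonsaturating synapses, normalized to unit charge:

$$
\dot v_i=I_i-v_i-\sum_l\delta(t-t^i_l)-g\sum_{j\ne i}\sum_lS_f(t-t^j_l),\qquad S_f(t)=\frac{\alpha\beta}{\alpha-\beta}\big(e^{-\beta t}-e^{-\alpha t}\big).
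$$

Its synaptic kernel $\epsilon(t)=\int_0^te^{-(t-t')}S_f(t')\,dt'$ starts from zero, so (H) fails.

**Proposition 1.** *Let $0<g<1$, and let the drives be distinct and generic for $\kappa=1-g$. There is a $\beta_0$ such that, for $\alpha>\beta>\beta_0$, the number of phase-locked states is exactly (1.1) and all of them are linearly stable.*

*Proof:* We have $0\le S_f(t)\le2\beta(1+\beta t)e^{-\beta t}$. So as $\beta\to\infty$, $e^t\epsilon(t)\to1$ and $e^t\dot\epsilon(t)\to-1$, uniformly for $\alpha>\beta$ and for $t$ bounded away from zero. Equations (2.2) therefore converge in $C^1$ to those of the instantaneous model, on compact sets of positive $(\tau_1,\dots,\tau_N)$.

At a locked state of the instantaneous model, the Jacobian of (2.2) is nonsingular. Indeed, a null vector would give a nonconstant solution of (2.4) with $\delta_{k+N}-\delta_k$ constant, contrary to Theorem 1(b). Each such state thus continues to a locally unique formal solution for large $\beta$.

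To see that this solution is phase-locked, fix a small $\Delta>0$. On $[s_k+\Delta,s_{k+1}]$ the potentials converge in $C^1$. The limiting potentials are below threshold there, except for one that reaches it at $s_{k+1}$ with positive slope. On $(s_k,s_k+\Delta]$ every potential starts a fixed distance below threshold and obeys $\dot v_j\le I_j-v_j$. So no neuron fires early. All $p_{km}$ are positive for large $\beta$, and stability follows as in Theorem 1(b).

It remains to exclude other states. Take any sequence of phase-locked states with $\beta\to\infty$. The threshold condition gives $(e^T-1)^{-1}\le b_1$. Averaging the equation for $v_1$ over a period gives $T\le[1+(N-1)g]/b_1$. So $T$ stays in a compact subset of $(0,\infty)$.

Suppose that, along a subsequence, neurons $i\ne j$ fire at times $t$ and $t+\tau$ with $0\le\tau\to0$. Since $\dot v_j\le I_j-v_j$, we have $v_j(t)\to1=v_i(t)$. But by (2.1),

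$$
v_j(t)-v_i(t)=b_j-b_i-f(\tau)\to b_j-b_i\ne0,
$$

a contradiction. The intervals $\tau_k$ are therefore bounded away from zero.

Any limit point of the sequence is then a formal solution of the instantaneous model with all potentials at most 1. By genericity it is one of the states counted in (1.1). Local uniqueness completes the proof. $\Box$
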